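# Trading Foreign Exchange Triplets under Ambiguity: Expansion to All Orders and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the broker of Cartea, Jaimungal and Jia (2020), who trades three currency pairs with lognormal rates, fills compound Poisson client orders, and penalizes alternative drifts by relative entropy. Their verification theorem covers the ambiguity neutral case $\varphi=0$. For ambiguity aversion $\varphi>0$ they give a formal first-order expansion. We assume imperfectly correlated rates, positive and finite impact and penalty parameters, and order sizes with moments of all orders. Let $K\le\infty$ bound the drift adjustment. For finite $K$, a unique optimal strategy exists for every $\varphi>0$. As $\varphi\downarrow0$ we expand the value and the optimal strategy to every order, and show that an explicit strategy of order $N$ loses $\Lambda_N\varphi^{2N+2}+O(\varphi^{2N+3})$, with an explicit constant $\Lambda_N$. This holds when $\varphi^{1-\epsilon}\le K\le(1-\epsilon)\log(1/\varphi)/(\bar\sigma T)$, where $\epsilon\in(0,1)$ is fixed, $T$ is the horizon and $\bar\sigma$ is the larger volatility of the two base currencies. Without client orders it also holds for all larger $K$, including the original problem $K=\infty$. With client orders a bound is necessary, because the value of the original problem is then $-\infty$ for every $\varphi>0$. If clients trade the more volatile base currency, the constant $1/(\bar\sigma T)$ is sharp.

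## 1. Introduction

Any three currencies in the foreign exchange (FX) market give rise to three currency pairs, and no-arbitrage ties their rates together. The pairs often differ widely in liquidity. A broker who has to unwind an illiquid pair can therefore manage her exposure in the other two, while she continues to serve clients whose orders she does not control.

Cartea, Jaimungal and Jia (2020), henceforth CJJ, model such a broker. Their Theorem 2 gives her value function and optimal strategy when she trusts the reference model, under a restriction on the drifts. In that case the three pairs are traded independently. The triplet matters only when the broker is ambiguity averse, and there CJJ proceed formally. They write the value as $H_0+\varphi H_1+\varepsilon$, argue heuristically that $\varepsilon=O(\varphi^2)$, and simulate the resulting strategy.

In this paper we extend their theorem to the ambiguity averse broker. We assume that the rates are not perfectly correlated, that the impact and terminal penalty parameters are positive and finite, and that order sizes have moments of all orders. Drifts and initial inventories are arbitrary. We index the problem by a bound $K$ on the drift adjustments that the broker entertains, so that $K=\infty$ is the problem of CJJ. Let $T$ be the horizon, let $\bar\sigma$ be the larger volatility of the two base currencies, and set
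$$K^*(\varphi)=\frac{\log(1/\varphi)}{\bar\sigma\,T}.$$

We first show that for finite $K$ and every $\varphi>0$ there is a unique saddle point (Theorem 2). Our main result, Theorem 4, determines the value and the optimal strategy to every order as $\varphi\downarrow0$. It applies when $\varphi^{1-\epsilon}\le K\le(1-\epsilon)K^*(\varphi)$. If there are no client orders, it applies to all $K\in[\varphi^{1-\epsilon},\infty]$. In these regimes the estimate $\varepsilon=O(\varphi^2)$ is correct, and the strategy of CJJ, modified on an event of very small probability, loses only $O(\varphi^4)$.

We also show that the upper bound on $K$ cannot be removed (Theorem 5). If clients trade in any pair and $K=\infty$, every strategy has value $-\infty$ for every $\varphi>0$. The expansion proposed by CJJ is therefore valid for their problem if and only if there are no client orders. If clients trade the more volatile base currency and $K=cK^*(\varphi)$, the expansion holds for $0<c<1$, while the value is $-\varphi^{-c+o(1)}$ for $c>1$.

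Entropy penalties in algorithmic trading are developed in Cartea, Donnelly and Jaimungal (2017), and bounds on the drift adjustment go back to Chen and Epstein (2002). The closest rigorous expansions that we know of concern other execution models:

- Cartea, Donnelly and Jaimungal (2020) expand to second order in risk aversion and cross-impact. Their prices are arithmetic, and they assume a uniform exponential moment bound for nearly optimal controls.
- Horst, Xia and Zhou (2022) obtain the first-order term in the ambiguity parameter, for bounded cost coefficients and a penalty that scales with inventory.
- Donnelly, Lin and Lorig (2026) obtain second-order optimality with respect to a funding parameter.

See also Liao, Liu, Mou and Sun (2026) for verification results in robust mean field liquidation. It is well known that a lognormal loss has no exponential moments. Au (2026), for example, uses this to show that a non-robust portfolio can have infinite worst-case cost. In Theorem 5 the difficulty is to defeat every adaptive strategy, and to do so at the sharp rate.

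Section 2 describes the model and Section 3 treats the ambiguity neutral broker. Section 4 contains the main results. Section 5 shows that the orders of the losses are exact in the setting simulated by CJJ, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model Setup

The model is that of CJJ. The currencies are $1,2,3$, and the pairs $(2,1)$, $(3,1)$, $(2,3)$ are labelled $k=x,y,z$. Their mid-exchange rates are $X$, $Y$ and $X/Y$. The filtration $(\mathcal F_t)_{t\le T}$ is the usual augmentation of the one generated by a planar Brownian motion $B$ and the client orders.

### 2.1. Mid-exchange rate dynamics

Let $S^k$ be the value in currency 1 of one unit of the base currency of pair $k$. Thus $S^x=S^z=X$ and $S^y=Y$. Under the reference measure $\mathbb P$,
$$dS^k_t=S^k_t\,(\mu_k\,dt+\boldsymbol\sigma_k\cdot dB_t),\qquad S^k_0>0. \tag{1}$$
In this notation $(\mu_z,\boldsymbol\sigma_z)=(\mu_x,\boldsymbol\sigma_x)$. The vectors $\boldsymbol\sigma_x,\boldsymbol\sigma_y\in\mathbb R^2$ are linearly independent, which means that the correlation of the two rates lies in $(-1,1)$. We put $\sigma_k=|\boldsymbol\sigma_k|$, $\bar\sigma=\max(\sigma_x,\sigma_y)$ and $\mathbf S=(X,Y)$. The corresponding state variable is $\mathbf s=(x,y)$, with $s_x=s_z=x$ and $s_y=y$.

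### 2.2. Speed of trading, order flow, and inventory

Client orders in pair $k$ form a Poisson random measure $J^k(dt,dr)$ with intensity $dt\,m_k(dr)$. Sales by clients have $r>0$ and purchases have $r<0$. Each $m_k$ is a finite measure on $\mathbb R\setminus\{0\}$ with moments of all orders, and $B,J^x,J^y,J^z$ are independent. There are *no client orders* if all $m_k$ vanish.

The broker sells pair $k$ in the Exchange at speed $\nu^k$. The admissible set $\mathcal V$ consists of the predictable $\nu$ with $\mathbb E\int_0^T|\nu_t|^2dt<\infty$. Controls that agree $dt\otimes d\mathbb P$-a.e. are identified. The inventory is
$$Q^k_t=Q^k_0-\int_0^t\nu^k_u\,du+O^k_t,\qquad O^k_t=\int_0^t\!\!\int r\,J^k(du,dr). \tag{2}$$

### 2.3. Cash position and terminal wealth

Let $a_k\in(0,\infty)$ be the temporary impact and $\alpha_k\in(0,\infty)$ the terminal penalty. The fee parameter $c_k(r)\ge0$ depends only on the sign of $r$. Cash and terminal wealth are
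$$\mathcal X_t=\sum_k\int_0^tS^k_u\nu^k_u(1-a_k\nu^k_u)\,du+\sum_k\int_0^t\!\!\int S^k_u\,\big(c_k(r)r^2-r\big)\,J^k(du,dr),$$
$$G^\nu=\mathcal X_T+\ell(\mathbf S_T,Q_T),\qquad \ell(\mathbf s,q)=\sum_ks_kq^k(1-\alpha_kq^k). \tag{3}$$
We start at time $0$ with no cash, which is no loss of generality. Completing squares gives
$$G^\nu=\bar G-\sum_k\mathcal C^k(\nu),\qquad \mathcal C^k(\nu)=\int_0^Ta_kS^k_t\Big(\nu^k_t-\frac1{2a_k}\Big)^2dt+\alpha_kS^k_T\Big(Q^k_T-\frac1{2\alpha_k}\Big)^2. \tag{4}$$
Here $\bar G$ is the cash received from clients plus $\sum_k\big[\int_0^TS^k_t\,dt/(4a_k)+S^k_T/(4\alpha_k)\big]$. It does not depend on $\nu$.

## 3. Optimal Trading under the Reference Measure

Put $\gamma_k=\int r\,m_k(dr)$, $\eta_k=\int r^2m_k(dr)$ and $\psi_k=\int c_k(r)r^2m_k(dr)$. Let $\mathcal L^{\mathbf s}$ be the generator of $\mathbf S$, and let $\mathbf 1^k$ be the unit vector of pair $k$. For a function $W(t,\mathbf s,q)$ define
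$$\mathcal LW=\mathcal L^{\mathbf s}W+\sum_k\int\big[W(t,\mathbf s,q+r\mathbf 1^k)-W(t,\mathbf s,q)\big]m_k(dr),\qquad v^k[W]=\frac{s_k-\partial_{q^k}W}{2a_ks_k}.$$
The dynamic programming equation of the ambiguity neutral broker is $\mathcal R_0[W]=0$ with $W(T,\cdot)=\ell$, where
$$\mathcal R_0[W]=(\partial_t+\mathcal L)W+\sum_ks_k\big(\psi_k-\gamma_k+a_k\,v^k[W]^2\big). \tag{5}$$
The solution found by CJJ can be written as
$$H_0=\sum_ks_k\big(q^k-h^k_0-h^k_1q^k-h^k_2(q^k)^2\big),\qquad v_0^k:=v^k[H_0]=\frac{h_1^k+2h_2^kq^k}{2a_k}, \tag{6}$$
with
$$\frac1{h_2^k(t)}=\frac{e^{-\mu_k(T-t)}}{\alpha_k}+\frac1{a_k}\int_0^{T-t}e^{-\mu_ku}du,\qquad h_1^k(t)=h_2^k(t)\int_t^T\Big(2\gamma_k-\frac{\mu_k}{h_2^k(u)}\Big)du,$$
$$h_0^k(t)=\int_t^Te^{\mu_k(u-t)}\Big(\gamma_kh_1^k+\eta_kh_2^k-\psi_k-\frac{(h_1^k)^2}{4a_k}\Big)(u)\,du.$$
These functions are smooth on $[0,T]$ for every $\mu_k$, because $1/h_2^k$ is positive.

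**Proposition 1.** *For all drifts, $\sup_{\nu\in\mathcal V}\mathbb E\,G^\nu=H_0(0,\mathbf S_0,Q_0)$. The unique optimal control is the feedback $\nu^0_t=v_0(t,Q_{t-})$.*

For a proof see Appendix A. This is Theorem 2 of CJJ without the condition $|\mu_k|<\alpha_k/a_k$, and it serves as our benchmark. We write $Q^0$ for the inventory under $\nu^0$.

## 4. Ambiguity Aversion on the Mid-Exchange Rates

For $0<K<\infty$ let $\Theta_K$ be the set of predictable $\mathbb R^2$-valued processes with $|\theta_t|\le K$, and let $\Theta_\infty=\bigcup_K\Theta_K$. The candidate measure $\mathbb Q^\theta$, with expectation $\mathbb E^\theta$, has density process
$$Z^\theta_t=\exp\Big(\int_0^t\theta_u\cdot dB_u-\frac12\int_0^t|\theta_u|^2du\Big).$$
It changes the drift $\mu_k$ to $\mu_k+\boldsymbol\sigma_k\cdot\theta_t$. In the notation of CJJ, $|\theta|^2=\boldsymbol\kappa^\intercal\boldsymbol\rho^{-1}\boldsymbol\kappa$.

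### 4.1. Performance criterion and value function

The relative entropy of $\mathbb Q^\theta$ is $\frac12\mathbb E^\theta\int_0^T|\theta_t|^2dt$. For $\varphi>0$ define
$$F(\nu,\theta)=\mathbb E^\theta\Big[G^\nu+\frac1{2\varphi}\int_0^T|\theta_t|^2dt\Big],\quad H^\nu(\varphi,K)=\inf_{\theta\in\Theta_K}F(\nu,\theta),\quad H(\varphi,K)=\sup_{\nu\in\mathcal V}H^\nu(\varphi,K). \tag{7}$$
By (4), $F$ is well defined with values in $[-\infty,\infty)$.

**Theorem 2.** *Let $\varphi>0$.*

*(i) If $K<\infty$, there is a unique optimal control $\nu^*\in\mathcal V$, and a unique $\theta^*\in\Theta_K$ such that*
$$F(\nu,\theta^*)\le F(\nu^*,\theta^*)=H(\varphi,K)\le F(\nu^*,\theta)\qquad\text{for all }\nu\in\mathcal V,\ \theta\in\Theta_K.$$
*With $Q^*$ the optimal inventory,*
$$\nu^{k,*}_t=\frac1{2a_k}\Big(1-\frac1{S^k_t}\,\mathbb E^{\theta^*}\big[S^k_T(1-2\alpha_kQ^{k,*}_T)\,\big|\,\mathcal F_t\big]\Big). \tag{8}$$

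*(ii) If there are no client orders, then*
$$H^\nu(\varphi,\infty)=-\frac1\varphi\log\mathbb E\,e^{-\varphi G^\nu}, \tag{9}$$
*and a unique optimal control $\nu^*\in\mathcal V$ exists whenever $H(\varphi,\infty)>-\infty$. This is the case for every $\varphi$ if $0\le Q_0^k\le T/a_k$ for all $k$.*

For a proof see Appendix B.

CJJ take the infimum over all $\theta$ that satisfy Novikov's condition, a class that contains $\Theta_\infty$. Measures of infinite entropy carry an infinite penalty and play no role. Their value equals $H(\varphi,\infty)$. Without client orders, this is because the right side of (9) is a lower bound for the criterion under every measure of finite entropy. With client orders, Theorem 5 below shows that both values are $-\infty$.

### 4.2. Expansion with respect to the ambiguity parameter $\varphi$

If the bound $K$ is ignored, the formal dynamic programming equation is
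$$\mathcal R_\varphi[W]:=\mathcal R_0[W]-\frac\varphi2|\mathcal DW|^2=0,\qquad \mathcal DW=x\,\partial_xW\,\boldsymbol\sigma_x+y\,\partial_yW\,\boldsymbol\sigma_y. \tag{10}$$
We do not assume that (10) has a solution. Let $\mathcal A=\partial_t+\mathcal L-v_0\cdot\nabla_q$ be the generator of $(t,\mathbf S_t,Q^0_t)$. For $n\ge1$, the coefficient of $\varphi^n$ in $\mathcal R_\varphi[\sum_i\varphi^iH_i]$ vanishes exactly when
$$\mathcal AH_n+\sum_ka_ks_k\sum_{i=1}^{n-1}v^k_iv^k_{n-i}-\frac12\sum_{i=0}^{n-1}\mathcal DH_i\cdot\mathcal DH_{n-1-i}=0,\qquad v^k_i:=-\frac{\partial_{q^k}H_i}{2a_ks_k}\quad(i\ge1). \tag{11}$$
We impose $H_n(T,\cdot)=0$. For $n=1$ this is the equation of CJJ for $H_1$.

Let $\mathcal P_n$ be the set of polynomials in $(\mathbf s,q)$, with coefficients smooth in $t\in[0,T]$, that are homogeneous of degree $n$ in $\mathbf s$ and in which every monomial containing $q^k$ also contains $s_k$.

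**Proposition 3.** *For $f\in\mathcal P_n$ there is a unique $u\in\mathcal P_n$ with $\mathcal Au+f=0$ and $u(T,\cdot)=0$. It satisfies $u(0,\mathbf S_0,Q_0)=\mathbb E\int_0^Tf(t,\mathbf S_t,Q^0_t)\,dt$. Consequently, (11) defines $H_n\in\mathcal P_{n+1}$ for every $n$, and each $v_n^k$ is a polynomial that is homogeneous of degree $n$ in $\mathbf s$.*

*Proof.* The operator $\mathcal L-v_0\cdot\nabla_q$ leaves the powers of $\mathbf s$ in a monomial unchanged and raises no power of $q$. It therefore preserves the finite-dimensional span of the monomials allowed in $\mathcal P_n$ that have degree at most $d$ in $q$. The equation is thus a linear system of ODEs for the coefficients, as for polynomial processes (Cuchiero, Keller-Ressel and Teichmann, 2012). Itô's formula gives the representation.

We have $H_0\in\mathcal P_1$. If $H_i\in\mathcal P_{i+1}$ for $i<n$, every monomial of $\partial_{q^k}H_i\,\partial_{q^k}H_{n-i}$ contains $s_k^2$. Hence the source term in (11) lies in $\mathcal P_{n+1}$. ∎

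We now define the approximate strategies. Let $\chi_b$ be the projection onto the centred ball of radius $b$. For $N\ge0$ put
$$\nu^N_t=f_N(t,\mathbf S_t,Q_{t-}),\qquad f_N=v_0+\chi_1\Big(\sum_{n=1}^N\varphi^nv_n\Big). \tag{12}$$
The feedback is locally Lipschitz in $q$ and bounded by $C(1+|q|)$. So (2) has a unique solution on each path, and $\nu^N\in\mathcal V$. Apart from the projection, $\nu^1$ is the strategy of CJJ.

When there are no client orders we also use a *covering rule*, which protects the broker against very large rates. Let $\tau=T\wedge\inf\{t:|\mathbf S_t|\ge\varphi^{-1/2}\}$. After $\tau$ the rule is
$$\nu^k_t=\Big(\mu_k-\frac{\sigma_k^2}2+\frac{\sigma_k^2}{R^k_t}\Big)Q^k_t,\qquad dR^k_t=\frac{\sigma_k^2}{R^k_t}\,dt-\boldsymbol\sigma_k\cdot dB_t,\quad R^k_\tau=1. \tag{13}$$
The process $R^k/\sigma_k$ solves the three-dimensional Bessel equation. That equation has a unique strong solution, which never reaches zero (Revuz and Yor, 1999, Chapter XI). Finally, set
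$$\Lambda_N=\sum_k\mathbb E\int_0^Ta_kS^k_t\,v^k_{N+1}(t,\mathbf S_t,Q^0_t)^2\,dt. \tag{14}$$

**Theorem 4.** *Fix $\epsilon\in(0,1)$, an integer $N\ge0$, and the initial state. There are $C<\infty$ and $\varphi_0>0$ with the following property. Let $0<\varphi\le\varphi_0$, and assume one of:*

*(A) $\varphi^{1-\epsilon}\le K\le(1-\epsilon)K^*(\varphi)$. In this case let $\hat\nu^N=\nu^N$.*

*(B) There are no client orders and $\varphi^{1-\epsilon}\le K\le\infty$. In this case let $\hat\nu^N$ follow $\nu^N$ until $\tau$ and (13) afterwards.*

*Then $\hat\nu^N$ is admissible, a unique optimal control $\nu^*$ exists, and*
$$\Big|H(\varphi,K)-\sum_{n=0}^N\varphi^nH_n(0,\mathbf S_0,Q_0)\Big|\le C\varphi^{N+1}, \tag{15}$$
$$\Big|H(\varphi,K)-H^{\hat\nu^N}(\varphi,K)-\Lambda_N\,\varphi^{2N+2}\Big|\le C\varphi^{2N+3}, \tag{16}$$
$$\mathbb E\Big[\Big(\int_0^T|\nu^*_t-\nu^N_t|^2dt\Big)^{1/2}\Big]\le C\varphi^{N+1}. \tag{17}$$

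For a proof see Appendix C. The coefficients and the constant $C$ do not depend on $K$, so within each regime the broker does not need to know $K$. For $N=1$, (15) is the error estimate that CJJ anticipated.

### 4.3. Client orders and the size of the drift adjustment

**Theorem 5.** *Suppose that $m_k\ne0$ for some pair $k$. There is $\beta>0$, equal to $\bar\sigma$ if $\sigma_k=\bar\sigma$, with the following property. For every initial state and every $\delta\in(0,T)$ there is $K_0<\infty$ such that*
$$H(\varphi,K)\le\frac{K^2T}{2\varphi}-e^{\beta K(T-\delta)}\qquad\text{for all }\varphi>0,\ K\in[K_0,\infty). \tag{18}$$
*In particular:*

*(i) $H(\varphi,\infty)=-\infty$ for every $\varphi>0$.*

*(ii) If $\sigma_k=\bar\sigma$ and $c>1$, then $H(\varphi,cK^*(\varphi))=-\varphi^{-c+o(1)}$ as $\varphi\downarrow0$.*

For a proof see Appendix D. The entropy cost of raising an exchange rate is quadratic in $K$, while the effect on the rate is exponential. The candidate measure first raises the rate, then waits for a burst of client orders, and raises it again before the broker can unwind cheaply. This works however small the orders and their intensity are.

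## 5. Performance of Strategy

CJJ simulate a broker with $\mu_x=\mu_y=0$, symmetric order flow, $Q_0=(0,0,200)$ and $T/a_z=10^7$. The next result covers this setting, with or without client orders.

**Proposition 6.** *If $\mu_x=0$, $\gamma_x=\gamma_z=0$, $Q^x_0=0$ and $0<Q^z_0\le T/a_z$, then $\Lambda_N>0$ for every $N\ge0$.*

*Proof.* Let $u(q)=q^x(1-\alpha_xq^x)+q^z(1-\alpha_zq^z)$. We claim that, coefficient by coefficient as $t\uparrow T$, we have $H_n=O((T-t)^n)$ and
$$H_n\big|_{y=0}=b_n\big(-\sigma_x^2(T-t)\big)^n\big(x\,u(q)\big)^{n+1}+O\big((T-t)^{n+1}\big),$$
where $b_0=1$ and $b_n=\frac1{2n}\sum_{i=0}^{n-1}(i+1)(n-i)\,b_i\,b_{n-1-i}>0$.

The claim holds for $n=0$. If it holds below $n$, the first sum in (11) is $O((T-t)^n)$ and the second is $O((T-t)^{n-1})$. At $y=0$ we have $\mathcal DH_i=(i+1)H_i\boldsymbol\sigma_x$. Integrating the linear ODEs backwards from $T$ gives the claim for $n$.

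Suppose that $\Lambda_N=0$. For $t>0$, $\mathbf S_t$ has a density and is independent of $Q^0_t$. So for a.e. $t$, the polynomial $\mathbf s\mapsto\partial_{q^x}H_{N+1}(t,\mathbf s,Q^0_t)$ is almost surely zero. Set $y=0$, divide by $(T-t)^{N+1}$, and let $t\uparrow T$ along a sequence of such times. This gives
$$u(Q^0_T)^{N+1}\,(1-2\alpha_xQ^{0,x}_T)=0\quad\text{a.s.}$$
With positive probability no client order arrives. On that event $Q^{0,x}_T=0$ and $Q^{0,z}_T=a_zQ^z_0/(a_z+\alpha_zT)\in(0,1/\alpha_z)$, which is a contradiction. ∎

In this setting and in the regimes of Theorem 4, the loss of $\hat\nu^0$ is therefore of exact order $\varphi^2$, and that of $\hat\nu^1$ is of exact order $\varphi^4$. Each further term gains exactly two powers of $\varphi$.

The covering rule cannot simply be omitted in regime (B). Take zero drifts and $Q_0=(0,q,0)$ with $q<0$. Then $\nu^0$ buys pair $y$ at constant speed, and $G^{\nu^0}\le-c\int_0^TY_t\,dt$ for some $c>0$. Taking $\theta=n\boldsymbol\sigma_y$ and letting $n\to\infty$ shows that $H^{\nu^0}(\varphi,\infty)=-\infty$.

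## 6. Conclusions

We extended the verification theorem of CJJ to an ambiguity averse broker. In regimes (A) and (B), the value and the optimal strategy are determined to all orders by linear ODEs, and the loss from truncating the strategy has an explicit leading coefficient. When the broker fills client orders, the entropy penalty alone gives the value $-\infty$, and the drift adjustments must be restricted.

We have not determined the behaviour at $K\sim K^*(\varphi)$, nor the sharp constant when clients trade only the less volatile base currency. The constants in Theorem 4 are not claimed to be uniform as $\alpha_k\to\infty$.

## Appendix A. Proof of Proposition 1

We first record facts that are used in all the appendices. Constants $C$ and $c$ are positive and may change from line to line.

Let $\mathcal O=\sum_k\int_0^T\!\int|r|\,J^k(dt,dr)$ be the total client volume. Call $\nu$ *tame* if $|\nu_t|\le C(1+\mathcal O)$. Tame controls are admissible, and their inventories obey a bound of the same form. By Gronwall's lemma, a control with $|\nu_t|\le C(1+|Q_t|)$ for a.e. $t$ is tame. In particular $\nu^N$ is tame, uniformly in $\varphi$.

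Let $\theta\in\Theta_\infty$. Under $\mathbb Q^\theta$, the process $B^\theta=B-\int_0^\cdot\theta_u\,du$ is a Brownian motion and the $J^k$ keep their compensators. A Brownian motion and a Poisson random measure in the same filtration are independent (Ikeda and Watanabe, 1989, Theorem II.6.3). So $(B^\theta,J)$ has under $\mathbb Q^\theta$ the law that $(B,J)$ has under $\mathbb P$. Let $\tilde{\mathbf S}$ solve (1) with $B^\theta$ in place of $B$. Then
$$S^k_t=\tilde S^k_t\exp\Big(\boldsymbol\sigma_k\cdot\int_0^t\theta_u\,du\Big),\qquad\text{and we set}\quad\Xi=1+\mathcal O+\sup_{t\le T}|\tilde{\mathbf S}_t|. \tag{A.1}$$
**The $\mathbb Q^\theta$-law of $\Xi$ does not depend on $\theta$, and it has moments of all orders.**

Let $\mathbb H^\theta$ be the Hilbert space of predictable $\nu$ with
$$\|\nu\|_\theta^2=\sum_k\mathbb E^\theta\int_0^Ta_kS^k_t(\nu^k_t)^2dt<\infty.$$
The next lemma is the usual variational argument for quadratic costs, as in Bank, Soner and Voß (2017), together with a bound on the optimizer.

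**Lemma 7.** *Let $\theta\in\Theta_\infty$. Then $\mathbb E^\theta G^\nu>-\infty$ if and only if $\nu\in\mathbb H^\theta$. For $\bar\nu\in\mathbb H^\theta$ with inventory $\bar Q$, put*
$$P^k=S^k_T(1-2\alpha_k\bar Q^k_T),\qquad g^k_t=S^k_t(1-2a_k\bar\nu^k_t)-\mathbb E^\theta[P^k\,|\,\mathcal F_t].$$
*For every $\xi\in\mathbb H^\theta$,*
$$\mathbb E^\theta\big[G^{\bar\nu+\xi}-G^{\bar\nu}\big]=\mathbb E^\theta\int_0^Tg_t\cdot\xi_t\,dt-\|\xi\|^2_\theta-\sum_k\alpha_k\,\mathbb E^\theta\Big[S^k_T\Big(\int_0^T\xi^k_t\,dt\Big)^2\Big]. \tag{A.2}$$
*The map $\nu\mapsto\mathbb E^\theta G^\nu$ has a unique maximizer in $\mathbb H^\theta$. It is characterized by $g=0$, and it is tame.*

*Proof.* Since $\theta$ is bounded, $\mathbb E^\theta[S^k_T|\mathcal F_t]\le CS^k_t$. Hence $\mathbb E^\theta[S^k_T\int_0^T(\nu^k_t)^2dt]\le C\|\nu\|_\theta^2$. With (4), this proves the first claim. With the Cauchy–Schwarz inequality, it also shows that all terms are integrable when the squares in (4) are expanded, and this gives (A.2). The functional is continuous and strongly concave on $\mathbb H^\theta$, so it has a unique maximizer, which is characterized by $g=0$.

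Let $\bar\nu$ be the maximizer. Drop the index $k$, and write $\mathbb E_t=\mathbb E^\theta[\,\cdot\,|\mathcal F_t]$ and $p_t=\mathbb E_tP$. Then $p_t=S_t(1-2a\bar\nu_t)$ for a.e. $t$, and (2) gives
$$\frac{P}{2\alpha S_T}+\int_t^T\frac{p_u}{2aS_u}\,du=\zeta_t:=\frac1{2\alpha}+\frac{T-t}{2a}-\bar Q_t-(O_T-O_t).$$
Multiply by $P$ and use $\mathbb E_t[Pp_u/S_u]=\mathbb E_t[p_u^2/S_u]\ge0$. This yields $\mathbb E_t[P^2/S_T]\le2\alpha\,\mathbb E_t[P\zeta_t]$, and so $\mathbb E_t[P^2/S_T]\le4\alpha^2\,\mathbb E_t[S_T\zeta_t^2]$. Therefore
$$p_t^2\le\mathbb E_t[S_T]\;\mathbb E_t[P^2/S_T]\le CS_t^2(1+\bar Q_t^2).$$
Thus $|\bar\nu_t|\le C(1+|\bar Q_t|)$, and $\bar\nu$ is tame. ∎

*Proof of Proposition 1.* Dropping the index $k$, the functions in (6) satisfy
$$h_2'=\frac{h_2^2}a-\mu h_2,\qquad h_1'=\frac{h_1h_2}a+\mu(1-h_1)-2\gamma h_2,\qquad h_0'=-\mu h_0+\psi-\gamma h_1-\eta h_2+\frac{h_1^2}{4a}.$$
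Hence $\mathcal R_0[H_0]=0$, and also $H_0(T,\cdot)=\ell$. Differentiating in $q^k$ gives $\mathcal A\,\partial_{q^k}H_0=0$.

Under $\nu^0$, the processes $\mathcal X_t+H_0(t,\mathbf S_t,Q^0_t)$ and $\partial_{q^k}H_0(t,\mathbf S_t,Q^0_t)$ are therefore local martingales. They are dominated by the integrable variable $C(1+\mathcal O)^2\sup_t|\mathbf S_t|$, so they are martingales. The first gives $\mathbb E\,G^{\nu^0}=H_0(0,\mathbf S_0,Q_0)$. The second gives $g=0$ in (A.2) with $\theta=0$, so $\nu^0$ is the unique maximizer. This proof uses only second moments of the order sizes. ∎

## Appendix B. Proof of Theorem 2

The compactness arguments here are standard in robust optimization; compare Chen and Epstein (2002) and Bordigoni, Matoussi and Schweizer (2007).

If $\nu^n\to\nu$ in some $\mathbb H^{\theta'}$, a subsequence converges in $L^2(dt)$ almost surely. Along that subsequence, Fatou's lemma applied to (4) gives
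$$F(\nu,\theta)\ge\limsup_nF(\nu^n,\theta)\qquad\text{for all }\theta\in\Theta_\infty. \tag{B.1}$$

**Part (i).** The set $\mathcal Z=\{Z^\theta_T:\theta\in\Theta_K\}$ is bounded in $L^2(\mathbb P)$. It consists of the terminal values of the square-integrable martingales $Z=1+\int\zeta\cdot dB$ with $|\zeta|\le KZ$. This description shows that $\mathcal Z$ is convex and, by the Itô isometry, closed. Hence it is weakly compact.

For tame $\nu$, the function $F=\mathbb E[ZG^\nu]+\varphi^{-1}\mathbb E[Z\log Z]$ is finite. It is concave in $\nu$, and convex and weakly lower semicontinuous in $Z\in\mathcal Z$. We use the following case of the minimax theorem of Fan (1953). If a real function is concave on a convex set in one variable, and convex and lower semicontinuous on a compact convex set in the other, then $\sup\min=\min\sup$. We obtain $\theta^*\in\Theta_K$ with
$$V:=\sup_{\nu\text{ tame}}H^\nu(\varphi,K)=\sup_{\nu\text{ tame}}F(\nu,\theta^*).$$

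By Lemma 7, $F(\cdot,\theta^*)$ has a unique maximizer $\nu^*$ over $\mathcal V$, which is tame and satisfies (8). Thus $V\le H(\varphi,K)\le F(\nu^*,\theta^*)=V$.

Take tame $\nu^n$ with $H^{\nu^n}\to V$. Then $F(\nu^n,\theta^*)\to V$, so $\nu^n\to\nu^*$ in $\mathbb H^{\theta^*}$ by (A.2). By (B.1), $F(\nu^*,\theta)\ge V$ for all $\theta\in\Theta_K$. This proves the saddle property. Any optimal control maximizes $F(\cdot,\theta^*)$, and so equals $\nu^*$. Strict convexity of $z\log z$ gives the uniqueness of $\theta^*$.

**Part (ii).** The inequality $\ge$ in (9) is the Gibbs variational inequality, which holds for every measure of finite entropy.

For the reverse inequality, let $G_n=G^\nu\vee(-n)$. Let $Z$ be the probability density proportional to $e^{-\varphi G_n}+\epsilon$, where $\epsilon>0$. It is bounded and bounded away from zero. The filtration is Brownian, so $Z=Z^\theta_T$ for a predictable $\theta$ with $\int_0^T|\theta_t|^2dt<\infty$ a.s.

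Let $\theta^i$ equal $\theta 1_{\{|\theta|\le i\}}$ until its density process reaches $2\|Z\|_\infty$, and zero afterwards. Then $\theta^i\in\Theta_\infty$, and $Z^{\theta^i}_T\to Z$ boundedly and in probability. Since $G^\nu\le G_n$ and $G_n$ is integrable,
$$H^\nu(\varphi,\infty)\le\mathbb E[ZG_n]+\varphi^{-1}\mathbb E[Z\log Z].$$
As $\epsilon\downarrow0$ the right side tends to $-\varphi^{-1}\log\mathbb Ee^{-\varphi G_n}$. Letting $n\to\infty$ proves (9).

Suppose that $H(\varphi,\infty)>-\infty$. A maximizing sequence is bounded in $\mathbb H^0$, because $H^\nu\le F(\nu,0)$. By Mazur's lemma and concavity, there is a maximizing sequence that converges in $\mathbb H^0$ to some $\nu^*$. By (B.1), $F(\nu^*,\theta)\ge H(\varphi,\infty)$ for all bounded $\theta$, so $\nu^*$ lies in every $\mathbb H^\theta$. For $\theta=-\boldsymbol\sigma_k$ the product $Z^\theta_tS^k_t$ is deterministic, and it follows that $\nu^*\in\mathcal V$.

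Uniqueness follows from (9), because $G^\nu$ is strictly concave in $\nu$ on each path. Finally, if $0\le Q^k_0\le T/a_k$ for all $k$, the constant control $\nu=Q_0/T$ has $G^\nu\ge0$. ∎

## Appendix C. Proof of Theorem 4

Decreasing $\epsilon$ enlarges both regimes, so we assume $\epsilon\le1/2$. We take $\varphi\le1$ so small that $|\mathbf S_0|<\varphi^{-1/2}$. In regime (A) we set $\tau=T$. In this appendix no constant depends on $\varphi$, $K$ or $\theta$.

**Step 1: an approximate value for $\nu^N$.** By Proposition 3 there is $U\in\mathcal P_{2N+3}$ with
$$\mathcal AU+\sum_ka_ks_k(v^k_{N+1})^2=0,\qquad U(T,\cdot)=0,\qquad U(0,\mathbf S_0,Q_0)=\Lambda_N.$$
Put
$$W=\sum_{n=0}^{2N+2}\varphi^nH_n-\varphi^{2N+2}U,\qquad W_0=W(0,\mathbf S_0,Q_0),\qquad \Delta=\mathcal R_\varphi[W]-\sum_ka_ks_k\big(f^k_N-v^k[W]\big)^2.$$
Note that $W(T,\cdot)=\ell$.

The functions $W$, $\mathcal R_\varphi[W]$ and $v[W]$ are polynomials in $\varphi$. The coefficient of $\varphi^n$ is homogeneous in $\mathbf s$, of degree $n+1$ for the first two and of degree $n$ for the third. By (11), the terms of $\mathcal R_\varphi[W]$ of order below $2N+2$ vanish, and the next term is $\varphi^{2N+2}\sum_ka_ks_k(v^k_{N+1})^2$. The expansion of $v[W]-\sum_{n\le N}\varphi^nv_n$ starts with $\varphi^{N+1}v_{N+1}$. So if the projection is omitted from $f_N$, all terms of $\Delta$ of order at most $2N+2$ cancel. The projection is controlled by
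$$|z-\chi_b(z)|\le|z|^{m+1}/b^m\qquad(m\ge0), \tag{C.1}$$
which we use here with $b=1$ and $m=N+1$.

Write $w=\varphi|\mathbf s|$, and let $\Gamma$ stand for a bound of the form $C(1+w+|q|)^C$. We have shown that
$$|\Delta|\le|\mathbf s|\,w^{2N+3}\,\Gamma,\qquad|f_N-v[W]|\le w^{N+1}\Gamma,\qquad|\nabla_q\mathcal R_\varphi[W]|\le|\mathbf s|\,w^{2N+2}\,\Gamma. \tag{C.2}$$
Moreover, $W$, $\mathcal DW$ and their first two derivatives in $q$ are bounded by $|\mathbf s|\Gamma$.

From now on these functions are evaluated along $(t,\mathbf S_t,Q_t)$ under the control $\nu^N$. For $\theta\in\Theta_\infty$ and a stopping time $\varrho\le T$, Itô's formula and completion of squares give
$$\mathbb E^\theta\Big[\mathcal X_\varrho+W(\varrho,\mathbf S_\varrho,Q_\varrho)+\frac1{2\varphi}\int_0^\varrho|\theta|^2dt\Big]=W_0+\mathbb E^\theta\int_0^\varrho\Big(\Delta+\frac{|\theta+\varphi\mathcal DW|^2}{2\varphi}\Big)dt. \tag{C.3}$$
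The local martingales involved are martingales, by (A.1), tameness and polynomial growth.

**Step 2: an upper bound for every control.** Let
$$\hat\theta_t=\chi_{\varphi^{1-\epsilon}}\big(-\varphi\,\mathcal DW(t,\mathbf S_t,Q_{t-})\big),$$
where $Q$ is the inventory of $\nu^N$. We keep this process fixed when the control varies. It lies in $\Theta_K$, and $|\hat\theta|\le1$. Under $\mathbb Q^{\hat\theta}$, therefore, the suprema of $S^k$, $1/S^k$ and $|Q|$ have all moments bounded uniformly in $\varphi$.

By (C.1), $|\hat\theta+\varphi\mathcal DW|\le\varphi^{1+\epsilon m}|\mathcal DW|^{m+1}$ for every $m$. Taking $m$ large in (C.3) gives
$$|F(\nu^N,\hat\theta)-W_0|\le C\varphi^{2N+3}. \tag{C.4}$$

Let $\Pi^k_t=\partial_{q^k}W(t,\mathbf S_t,Q_t)$. Differentiating the definition of $\mathcal R_\varphi[W]$ in $q^k$ shows that the drift of $\Pi^k$ under $\mathbb Q^{\hat\theta}$ is
$$\partial_{q^k}\mathcal R_\varphi[W]+(v[W]-f_N)\cdot\nabla_q\partial_{q^k}W+(\hat\theta+\varphi\mathcal DW)\cdot\mathcal D\partial_{q^k}W.$$
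This is $O(\varphi^{N+1})$ in $L^p(dt\otimes d\mathbb Q^{\hat\theta})$ for every $p<\infty$.

Apply Lemma 7 with $\bar\nu=\nu^N$ and $\theta=\hat\theta$. Then $P^k=\Pi^k_T$, and for a.e. $t$,
$$g^k_t=2a_kS^k_t\big(v^k[W]-f^k_N\big)+\Pi^k_t-\mathbb E^{\hat\theta}[\Pi^k_T\,|\,\mathcal F_t].$$
Hence $\mathbb E^{\hat\theta}\int_0^T(g^k_t)^2/S^k_t\,dt\le C\varphi^{2N+2}$. By (A.2), Young's inequality and (C.4),
$$F(\nu,\hat\theta)\le W_0+C\varphi^{2N+2}-\tfrac12\|\nu-\nu^N\|^2_{\hat\theta}\qquad\text{for all }\nu\in\mathcal V. \tag{C.5}$$

**Step 3: the covering rule.** This step concerns regime (B), where $|Q_\tau|\le C$. On $\{\tau<T\}$ we have $|\mathbf S_\tau|=\varphi^{-1/2}$. For $t\ge\tau$, (13) gives
$$|Q^k_t|\le C,\qquad S^k_tQ^k_t=S^k_\tau Q^k_\tau\,e^{1-R^k_t}.$$
Since $R^k>0$, the exposure $|S^k_tQ^k_t|$ never exceeds $C\varphi^{-1/2}$. Therefore, on $\{\tau<T\}$,
$$G^{\hat\nu^N}-\mathcal X_\tau-W(\tau,\mathbf S_\tau,Q_\tau)\ge-C\varphi^{-1/2}\Big(1+\sum_k\int_\tau^T\frac{dt}{(R^k_t)^2}\Big). \tag{C.6}$$
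Under $\mathbb Q^\theta$, the drift of $R^k-\log R^k$ is
$$-\frac{\sigma_k^2}{2(R^k)^2}+\frac{\sigma_k^2+\boldsymbol\sigma_k\cdot\theta}{R^k}-\boldsymbol\sigma_k\cdot\theta\ \le\ -\frac{\sigma_k^2}{4(R^k)^2}+C(1+|\theta|^2).$$
The function $r-\log r$ has its minimum at $r=1=R^k_\tau$. Localization and monotone convergence thus yield
$$\mathbb E^\theta\int_\tau^T\frac{dt}{(R^k_t)^2}\le C\,\mathbb Q^\theta(\tau<T)+C\,\mathbb E^\theta\int_\tau^T|\theta|^2dt. \tag{C.7}$$
With $\theta=0$, this shows that $\hat\nu^N\in\mathcal V$.

By (4), $G^{\hat\nu^N}-G^{\nu^N}\le1_{\{\tau<T\}}\sum_k\mathcal C^k(\nu^N)$. Markov's inequality gives $\mathbb Q^{\hat\theta}(\tau<T)=O(\varphi^m)$ for every $m$. With the Cauchy–Schwarz inequality and (C.4), we obtain
$$F(\hat\nu^N,\hat\theta)\le W_0+C\varphi^{2N+3}. \tag{C.8}$$
In regime (A), (C.8) is contained in (C.4).

**Step 4: a lower bound for every candidate measure.** Let $\theta\in\Theta_K$. Use (C.3) with $\varrho=\tau$, and in regime (B) add (C.6) and (C.7). For small $\varphi$ we have $C\varphi^{-1/2}\le1/(2\varphi)$, so the entropy penalty after $\tau$ absorbs the last term of (C.7). In both regimes we get
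$$F(\hat\nu^N,\theta)\ge W_0+\mathbb E^\theta\Phi,\qquad\Phi=\int_0^\tau\Big(\Delta+\frac{|\theta+\varphi\mathcal DW|^2}{2\varphi}\Big)dt-C\varphi^{-1/2}1_{\{\tau<T\}}.$$
On $[0,\tau]$ we have
$$w\le\varphi^\epsilon\,\Xi,\qquad\text{and hence}\qquad\Gamma\le C\,\Xi^C. \tag{C.9}$$
In regime (A) this follows from (A.1) and $e^{\bar\sigma KT}\le\varphi^{\epsilon-1}$. In regime (B) it follows from the definition of $\tau$. We now bound $\Phi$ path by path, according to the size of $I=\int_0^\tau|\theta|^2dt$.

Suppose that $I\le1$. Then (A.1) gives $|\mathbf S_t|\le e^{\bar\sigma\sqrt T}\,\Xi$ on $[0,\tau]$. Also $\varphi^{-1/2}1_{\{\tau<T\}}\le\varphi^{2N+3}|\mathbf S_\tau|^{4N+7}$. By (C.2), $\Phi\ge-C\varphi^{2N+3}\,\Xi^C$.

Suppose that $I>1$. We use $|\theta+\varphi\mathcal DW|^2\ge\frac12|\theta|^2-\varphi^2|\mathcal DW|^2$. By (C.2) and (C.9), each of $\varphi|\Delta|$, $\varphi^2|\mathcal DW|^2$ and $\varphi^{1/2}$ is at most $C\varphi^\epsilon\,\Xi^C$. So
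$$\varphi\,\Phi\ge\tfrac14-C\varphi^\epsilon\,\Xi^C.$$
For $z\ge0$ and $m\ge1$ we have $\frac14-z\ge-(4z)^m$. Choosing $m$ with $\epsilon m\ge2N+4$ gives again $\Phi\ge-C\varphi^{2N+3}\,\Xi^C$.

The moments of $\Xi$ under $\mathbb Q^\theta$ do not depend on $\theta$. Hence
$$H^{\hat\nu^N}(\varphi,K)\ge W_0-C\varphi^{2N+3}. \tag{C.10}$$

**Step 5: conclusion.** By (C.5) and (C.10), $|H(\varphi,K)-W_0|\le C\varphi^{2N+2}$. This proves (15) for every $N$. In particular the value is finite, and Theorem 2 gives a unique optimal control $\nu^*$.

Estimate (15) at order $2N+2$ reads $H(\varphi,K)=W_0+\Lambda_N\varphi^{2N+2}+O(\varphi^{2N+3})$. By (C.8) and (C.10), $H^{\hat\nu^N}(\varphi,K)=W_0+O(\varphi^{2N+3})$. Subtracting gives (16).

Finally, $F(\nu^*,\hat\theta)\ge H(\varphi,K)$, so (C.5) gives $\|\nu^*-\nu^N\|_{\hat\theta}\le C\varphi^{N+1}$. By the Cauchy–Schwarz inequality, the left side of (17) is at most
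$$\Big(\mathbb E^{\hat\theta}\Big[(Z^{\hat\theta}_T)^{-2}\sup_{t,k}\frac1{a_kS^k_t}\Big]\Big)^{1/2}\,\|\nu^*-\nu^N\|_{\hat\theta}.$$
The first factor is bounded because $|\hat\theta|\le1$. ∎

## Appendix D. Proof of Theorem 5

Fix a pair $k$ with $m_k\ne0$, and drop its index from $S,\boldsymbol\sigma,\mu,a,\alpha$ and $Q$. Let $S'$ be the other of the two rates $X,Y$, with volatility vector $\boldsymbol\sigma'$. Put $t_1=T-\delta$ and $t_2=T-\delta/2$. For a control $\nu$ and a level $\bar q>0$, let
$$\tau=\inf\{t\ge t_1:|Q_t|\ge\bar q\},\qquad A=\{\tau\le t_2\}.$$
We first show that a broker with a limited trading budget cannot keep her inventory bounded.

**Lemma 8.** *For all $\bar q,D>0$ there is $p>0$ with the following property. If $\nu\in\mathcal V$ and $\vartheta\in\Theta_\infty$ satisfy $\mathbb E^\vartheta\int_{t_1}^{\tau\wedge t_2}(\nu^k_t)^2dt\le D$, then $\mathbb Q^\vartheta(A)\ge p$.*

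*Proof.* Assume that $\lambda_0=m_k([2b,\infty))>0$ for some $b>0$. The case of negative orders is symmetric. Let $\lambda$ be the total mass of $m_k$, choose an integer $n\ge2\bar q/b$, and put $u_t=|\nu^k_t|1_{\{t_1<t\le\tau\wedge t_2\}}$. Define $p_0=1$ and
$$\epsilon_i=\min\Big\{\frac\delta{2n},\ \frac{p_i}{2(\lambda+D/b^2)}\Big\},\qquad p_{i+1}=\tfrac12\lambda_0\,\epsilon_i\,p_i.$$
Let $\varrho_0=t_1$. Let $\varrho_{i+1}$ be the earliest of three times: $\varrho_i+\epsilon_i$, the first order in pair $k$ after $\varrho_i$, and the first $t$ with $\int_{\varrho_i}^tu_s\,ds\ge b$. Then $\varrho_n\le t_2$. Let $A_0=\Omega$, and let $A_{i+1}$ be the part of $A_i$ on which an order of size at least $2b$ arrives in pair $k$ during $(\varrho_i,\varrho_{i+1}]$.

We show by induction that $\mathbb Q^\vartheta(A_i)\ge p_i$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb Q^\vartheta(\varrho_{i+1}<\varrho_i+\epsilon_i)\le\lambda\epsilon_i+\epsilon_iD/b^2\le p_i/2.$$
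At most one order in pair $k$ arrives in $(\varrho_i,\varrho_{i+1}]$, and $A_i\in\mathcal F_{\varrho_i}$. The compensation formula therefore gives
$$\mathbb Q^\vartheta(A_{i+1})=\lambda_0\,\mathbb E^\vartheta\big[1_{A_i}(\varrho_{i+1}-\varrho_i)\big]\ge\lambda_0\,\epsilon_i\,p_i/2=p_{i+1}.$$

On $A_n\setminus A$, the inventory would rise by at least $b$ in each of the $n$ intervals while staying in $(-\bar q,\bar q)$. This is impossible. So $A_n\subset A$, and we take $p=p_n$. ∎

**The candidate measure.** Choose $\mathbf d\in\mathbb R^2$ with $\boldsymbol\sigma\cdot\mathbf d=1$ and $\boldsymbol\sigma'\cdot\mathbf d=0$. Let $\mathbf e=\boldsymbol\sigma/\bar\sigma$ if $\sigma_k=\bar\sigma$, and $\mathbf e=\mathbf d/|\mathbf d|$ otherwise. Then $\beta:=\boldsymbol\sigma\cdot\mathbf e$ is positive and $\boldsymbol\sigma'\cdot\mathbf e\le\beta$.

Let $L\ge\max(2,2/\delta)$ and $K\ge K_0:=|\mathbf d|\,L\log L$. The numbers $\bar q$ and $L$ are fixed below. Given $\nu\in\mathcal V$, define $\theta\in\Theta_K$ by
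$$\theta_t=K\,\mathbf e\,1_{\{t\le t_1\}}+(L\log L)\,\mathbf d\,1_A\,1_{\{\tau<t\le\tau+1/L\}}.$$
Put $M=e^{\beta Kt_1}$. By (A.1), $S'\le M\tilde S'$ throughout. The ratio $S/\tilde S$ rises to $M$ at time $t_1$ and then stays there, except that on $A$ it rises from $M$ to $LM$ during $[\tau,\tau+1/L]$ and stays at $LM$.

Let $\vartheta=\theta+\boldsymbol\sigma$. The density process of $\mathbb Q^\vartheta$ with respect to $\mathbb Q^\theta$ is $e^{-\mu t}\tilde S_t/S_0$. For a stopping time $\varrho\le T$ and an $\mathcal F_\varrho$-measurable $\xi\ge0$, the expectations $\mathbb E^\theta[\tilde S_\varrho\,\xi]$ and $\mathbb E^\vartheta\xi$ are therefore comparable, with constants $S_0e^{\pm|\mu|T}$. Write
$$\pi=\mathbb Q^\vartheta(A),\qquad\mathcal I=\mathbb E^\vartheta\int_{t_1}^{\tau\wedge t_2}\Big(\nu^k_t-\frac1{2a}\Big)^2dt.$$
The constants $C_1,c_1,c_2$ below do not depend on $\nu,K,L,\bar q$ or $\varphi$.

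**Gains.** By the compensation formula,
$$\mathbb E^\theta\bar G\le C\sup_t\mathbb E^\theta[S_t+S'_t]\le C_1M(1+L\pi).$$

**Costs.** The part of $\mathcal C^k(\nu)$ incurred on $[t_1,\tau\wedge t_2]$ has $\mathbb Q^\theta$-expectation at least $c_1M\mathcal I$. On $A$, the Cauchy–Schwarz inequality bounds the part incurred after $\tau$, including the terminal term, from below by
$$\Big(Q_\tau+O^k_T-O^k_\tau-\frac{T-\tau}{2a}-\frac1{2\alpha}\Big)^2\Big/\Big(\int_\tau^T\frac{dt}{aS_t}+\frac1{\alpha S_T}\Big).$$
Consider the event that no order arrives after $\tau$ and that $\tilde S_t\ge\tilde S_\tau/2$ on $[\tau,T]$. Its conditional $\mathbb Q^\theta$-probability given $\mathcal F_\tau$ is bounded below by a positive constant. On this event the denominator is at most
$$\frac{2}{LM\tilde S_\tau}\Big(\frac{1+T}a+\frac1\alpha\Big).$$
The numerator is at least $(\bar q-q_*)^2$, provided $\bar q>q_*:=\frac T{2a}+\frac1{2\alpha}$. The expected cost after $\tau$ is thus at least $c_2ML(\bar q-q_*)^2\pi$.

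**Choice of constants.** Fix $\bar q>q_*$ with $c_2(\bar q-q_*)^2\ge C_1+1$. By (4),
$$\mathbb E^\theta G^\nu\le M\,(C_1-c_1\mathcal I-L\pi).$$
Let $p$ be given by Lemma 8 for this $\bar q$ and for $D=2(C_1+1)/c_1+T/(2a^2)$. The number $p$ does not depend on $L$, so we may fix $L$ with, in addition, $Lp\ge C_1+1$.

Either $c_1\mathcal I\ge C_1+1$, or Lemma 8 applies and $L\pi\ge C_1+1$. In both cases $\mathbb E^\theta G^\nu\le-M$. The entropy penalty is at most $K^2T/(2\varphi)$. Since $\nu$ was arbitrary, (18) follows.

For (i), use $H(\varphi,\infty)\le H(\varphi,K)$ and let $K\to\infty$. For (ii), (18) gives, for each $\delta$ and all small $\varphi$,
$$H(\varphi,cK^*(\varphi))\le C\varphi^{-1}\log^2(1/\varphi)-\varphi^{-c(1-\delta/T)}.$$
In the other direction, the control $\nu=0$ has $|G^\nu|\le Ce^{\bar\sigma KT}\,\Xi^3$ by (A.1), so $H(\varphi,cK^*(\varphi))\ge-C\varphi^{-c}$. As $\delta$ can be arbitrarily small, (ii) follows. ∎

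## References

Au, A. (2026). Path-space robust Bayesian portfolio selection. arXiv:2606.24212.

Bank, P., H. M. Soner, and M. Voß (2017). Hedging with temporary price impact. *Mathematics and Financial Economics* 11, 215–239.

Bordigoni, G., A. Matoussi, and M. Schweizer (2007). A stochastic control approach to a robust utility maximization problem. In *Stochastic Analysis and Applications*, Abel Symposia 2, 125–151. Springer.

Cartea, Á., R. Donnelly, and S. Jaimungal (2017). Algorithmic trading with model uncertainty. *SIAM Journal on Financial Mathematics* 8, 635–671.

Cartea, Á., R. Donnelly, and S. Jaimungal (2020). Hedging nontradable risks with transaction costs and price impact. *Mathematical Finance* 30, 833–868. arXiv:1908.00054.

Cartea, Á., S. Jaimungal, and T. Jia (2020). Trading foreign exchange triplets. *SIAM Journal on Financial Mathematics* 11, 690–719. arXiv:2004.12011.

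Chen, Z. and L. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. *Econometrica* 70, 1403–1443.

Cuchiero, C., M. Keller-Ressel, and J. Teichmann (2012). Polynomial processes and their applications to mathematical finance. *Finance and Stochastics* 16, 711–740.

Donnelly, R., J. Lin, and M. Lorig (2026). Optimal liquidation of perpetual contracts. arXiv:2601.10812.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Horst, U., X. Xia, and C. Zhou (2022). Portfolio liquidation under factor uncertainty. *Annals of Applied Probability* 32, 80–123. arXiv:1909.00748.

Ikeda, N. and S. Watanabe (1989). *Stochastic Differential Equations and Diffusion Processes* (2nd ed.). North-Holland.

Liao, H., S. Liu, C. Mou, and D. Sun (2026). Robust mean field control: an application to optimal execution under composite uncertainty. arXiv:2607.29514.

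Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion* (3rd ed.). Springer.
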